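# How Many Voters Are Enough? Metric Distortion with Sampled Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each voter can answer only $t$ pairwise comparisons among $m$ candidates, deterministic algorithms have metric distortion $\Omega(m/t)$, however many voters take part. We ask how many voters a randomized algorithm needs in order to do well. Under each of the four adaptivity regimes of Ebadian, Halpern, and Micha, the number of voters needed for *finite* distortion is, up to a constant factor, already enough for *constant* distortion. We determine this number for all $m$ and $t$. For unrestricted algorithms, we also find the optimal distortion, up to a constant factor, for every number of voters. With a single comparison per voter, $O_\varepsilon(m)$ voters give distortion $3+\varepsilon$, and the constant 3 is optimal. If these comparisons must be fixed in advance, exactly one voter per pair of candidates is necessary and sufficient for constant distortion.

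## 1 Introduction

A platform that collects pairwise feedback has two budgets: the number of questions that each participant will answer, and the number of participants that it can recruit. Ebadian *et al.* [2024] study the first budget in the metric distortion framework. With $m$ candidates and $t$ comparisons per voter, they show that the best deterministic distortion is $\Theta(m/t)$. It rises to $\Theta(m^2/t)$ when the queries are fixed in advance.

Recruiting more voters does not improve these bounds. The adversary knows which few voters will be asked about the critical candidates, and makes those voters unrepresentative. The obvious remedy is to assign questions to voters at random, so that a large electorate reveals every pairwise margin. The second budget then becomes the one that matters.

It is unclear how large that budget must be. Estimating a margin takes many votes. Moreover, distortion is an expected ratio, so even a rare mistake can be arbitrarily expensive. One might therefore expect constant distortion to take many more voters than finding the favorite of a unanimous electorate. This leads to our question:

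*How many voters, each answering $t$ comparisons, are needed for constant distortion? How does the answer depend on the adaptivity of the queries?*

### 1.1 Our approach and results

We show that the two tasks need the same number of voters, up to a constant factor. In each adaptivity regime, Table 1 gives a threshold $N(m,t)$. Finite distortion requires $\Omega(N)$ voters, and $O(N)$ voters suffice for distortion $O(1)$. All hidden constants are absolute.

| Inter-agent adaptive | Intra-agent adaptive | Deterministic distortion, for any $n$ | Threshold $N(m,t)$ |
|---|---|---|---|
| Yes | Yes | $\Omega(m/t)$ | $\lceil m/t\rceil$ |
| Yes | No | $\Omega(m/t)$ | $\lceil m/t\rceil+\Lambda(m,t)$ |
| No | Yes | $\Omega(m^2/t^2)$ | $\lceil m^2/t^2\rceil$ |
| No | No | $\Omega(m^2/t)$ | $\lceil m^2/t\rceil$ |

Table 1: The third column is due to Ebadian *et al.* [2024]. The term $\Lambda$ is defined in Section 4.3 and equals $\log_2\log_2(4t)-1$ for $t\le m$.

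For unrestricted algorithms, we determine the whole transition (Section 3). With $n$ voters, let $s=nt-(m-1)$ be the number of spare comparisons. The optimal distortion is infinite if $s<0$, and otherwise it is

$$\Theta\left(1+\log^+_{t+1}\frac{m}{s+1}\right),$$

where $\log^+$ is the positive part of the logarithm. For $t=1$, it is thus infinite with $m-2$ voters, $\Theta(\log m)$ with $m-1$ voters, and constant with $1.01m$ voters. With $O_\varepsilon(m)$ voters it falls to $3+\varepsilon$, and no number of voters brings it below $3-4/m$.

We then turn to the restricted regimes (Section 4). For fully nonadaptive algorithms with $t=1$, the transition takes a single voter. A round robin in which every match is decided by one random voter can be aggregated with constant distortion, while omitting one match makes the distortion infinite.

### 1.2 Related Work

The model and the adaptivity restrictions are those of Ebadian *et al.* [2024], whose algorithms are deterministic. Anagnostides *et al.* [2022] obtain distortion $O(\log m)$ from $m-1$ majority votes of the entire electorate, and observe that fewer votes give unbounded distortion. Our Lemma 1 is a version of that observation. They also give high-probability guarantees from samples of complete rankings.

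Random dictatorship has distortion 3 [Anshelevich and Postl, 2017], and Fain *et al.* [2019] study other rules that sample few voters. These rules need a voter's favorite candidate, which takes $m-1$ comparisons from that voter. Kempe [2020] notes that randomization gives distortion $5+\varepsilon$ with little communication per voter once the electorate is large enough. More recently, Chen *et al.* [2026] study low-communication protocols with few rounds, and Ge *et al.* [2026] study one comparison per voter under linear utilities. To our knowledge, the number of voters needed for constant expected distortion under a per-voter comparison budget has not been determined before.

Technically, the closest work concerns maximum finding with imprecise comparisons [Ajtai *et al.*, 2016; Acharya *et al.*, 2018] and its use in locally private hypothesis selection [Gopi *et al.*, 2020; Pour *et al.*, 2024]. In particular, Pour *et al.* achieve a linear sample size for any fixed failure probability. We must instead control an expectation, and the imprecision of a comparison is a random variable with only a first-moment bound.

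We borrow tools from parallel and noisy selection [Valiant, 1975; Feige *et al.*, 1994; Addanki *et al.*, 2021], dueling bandits [Dudík *et al.*, 2015], and maximal lotteries [Charikar *et al.*, 2024; Cai *et al.*, 2026]. We identify each where it is used.

## 2 Model

**Metric Voting.** A set $C$ of $m\ge2$ candidates and a set $V$ of $n$ voters lie in a pseudometric space with distance $d$. Each voter $i$ has a strict ranking $\succ_i$ of $C$, and $c\succ_i c'$ implies $d(i,c)\le d(i,c')$. We write $\mathrm{cost}(c)=\sum_i d(i,c)$ and $\mathrm{opt}=\min_c\mathrm{cost}(c)$.

**Algorithms and Distortion.** A query asks one voter which of two candidates she prefers. The other candidate *loses* the query. A *$t$-query algorithm* is a probability distribution over deterministic algorithms that ask each voter at most $t$ queries and then return a candidate $a$. For given $m$ and $n$, its *distortion* is the least $D\in[1,\infty]$ such that $\mathbb E[\mathrm{cost}(a)]\le D\cdot\mathrm{opt}$ on all instances of that size.

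**Loss.** Fix an optimal candidate $b$. Let $x(c)=d(c,b)$, and let $x(S)=\min_{c\in S}x(c)$ for $S\subseteq C$. The *tolerance* of voter $i$ is $\rho_i=2d(i,b)$, and the average tolerance is $\rho=2\,\mathrm{opt}/n$. The triangle inequality gives

$$c\succ_i c'\quad\Longrightarrow\quad x(c)\le x(c')+\rho_i. \tag{1}$$

A procedure that selects $a\in S$ has *loss* $L$ if $\mathbb E[x(a)]\le x(S)+L\rho$ for all real values $x(c)$ and nonnegative tolerances satisfying (1). Since $\mathrm{cost}(a)\le\mathrm{opt}+n\,x(a)$, loss $L$ on $S=C$ implies distortion at most $1+2L$.

**Knockouts.** A *knockout round* pairs up a set of candidates, with one bye if necessary. Each pair is compared by its own voter, and the losers are discarded. A *knockout* repeats this until one candidate remains. By (1), a round increases the minimum of $x$ by at most the tolerance of the voter who judges the minimizer.

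### 2.1 Algorithm Restrictions

The following restrictions apply to every deterministic algorithm in the support.

**Inter-agent nonadaptivity.** The queries to a voter depend only on her own answers.

**Intra-agent nonadaptivity.** Each voter receives all her queries in one batch, as in Section 4.3 of Ebadian *et al.* [2024].

**Full nonadaptivity.** All queries are fixed before any is answered.

Our lower bounds allow any order of queries that respects the restriction. Our algorithms shuffle the voters and then make a single pass, so they also apply when voters arrive in uniformly random order. As long as at least $n/2$ voters are unused, the next voter $i$ satisfies, conditionally on the past,

$$\mathbb E[\rho_i]\le2\rho\qquad\text{and}\qquad\Pr[\rho_i>\lambda\rho]\le 2/\lambda\quad\text{for all }\lambda>0. \tag{2}$$

## 3 $t$-Query Algorithms

Throughout this section, $s=nt-(m-1)$.

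### 3.1 Lower Bound

Our lower bounds on the number of voters all start from the following fact.

**Lemma 1.** *Suppose an algorithm has finite distortion. Then, for every deterministic algorithm in its support and every profile, every candidate other than the output loses some query.*

*Proof.* There are finitely many deterministic algorithms, so each one in the support has positive probability. Suppose one of them leaves $c$ unbeaten and returns another candidate. Moving $c$ to the top of every ranking changes no answer. On the real line, put the voters at $0$, candidate $c$ at $\delta$, and all other candidates at $1$. Letting $\delta\to0$ makes the distortion unbounded. □

**Theorem 1.** *If $s<0$, every $t$-query algorithm has infinite distortion. If $s\ge0$, every $t$-query algorithm has distortion $\Omega\big(1+\log^+_{t+1}\frac{m}{s+1}\big)$.*

The best candidate must face many voters before it stands out. If one of them rejects it, there are too few spare comparisons to give it a second chance.

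*Proof.* The first claim follows from Lemma 1. For the second, let $D$ be the largest integer with $(2t)^{D+1}(s+1)\le m/4$. Then $D+4>\log_{2t}\frac m{s+1}$, and $2t\le(t+1)^2$. It therefore suffices to prove a lower bound of $D/3$ when $D\ge1$.

For $b\in C$, define a distribution $P_b$ over instances on the line. Put $b$ at $0$ and all other candidates at $2$. Each voter is independently *hostile* with probability $1/D$. A hostile voter is at $1$ and ranks $b$ last. Every other voter is at $0$ and ranks $b$ first. Each voter orders the remaining candidates independently and uniformly at random.

We have $\mathbb E[\mathrm{opt}]\le n/D$, while every candidate other than $b$ costs at least $n$. Hence it suffices to show that, for uniformly random $b$, the algorithm returns $b$ with probability at most $2/3$. We may assume that the distortion is finite, and we fix a deterministic algorithm in the support.

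Voter $i$ *meets* $c$ at the first query to $i$ that contains $c$. The meeting is a *revival* if $c$ has already lost some query. Let $P_0$ be the distribution of independent uniform rankings.

At a meeting of $i$ and $c$, the queries to $i$ so far, including the current one, involve at most $2t-1$ other candidates. Under $P_0$, candidate $c$ is below all of them with conditional probability at least $1/(2t)$. By Lemma 1, at most $s$ queries are lost by a candidate who has lost before. Thus the expected number of revivals under $P_0$ is at most $2ts$.

Let $F_c$ be the event that $c$ is returned after at most $D$ meetings, or that one of its first $D+1$ meetings is a revival. Then

$$\sum_c P_0(F_c)\le1+2ts\le 2t(s+1).$$

The event $F_c$ is a disjoint union of partial transcripts in which at most $D$ voters have answered a query containing $c$. (Stop just before the first revival of $c$ is answered, or at termination.) The probability of a transcript is a product over voters.

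A voter who has not met $c$ contributes the same factor under $P_c$ and $P_0$. For a voter who has, let $k\le2t$ be the number of candidates in her queries. Each ordering of them has probability at most $1/(k-1)!$ under $P_c$, and exactly $1/k!$ under $P_0$. Therefore $P_c(F_c)\le(2t)^DP_0(F_c)$, and

$$\frac1m\sum_cP_c(F_c)\le\frac{(2t)^{D+1}(s+1)}{m}\le\frac14.$$

If $b$ is returned and $F_b$ does not occur, then $b$ won its first $D$ meetings. Under $P_b$, the type of a voter who has not met $b$ is independent of the transcript. So this has probability at most $(1-1/D)^D\le1/e$. Finally, $1/4+1/e<2/3$. □

### 3.2 A Matching Upper Bound

**Theorem 2.** *Whenever $s\ge0$, Algorithm 2 is a $t$-query algorithm with distortion $O\big(1+\log^+_{t+1}\frac m{s+1}\big)$.*

#### Warm-up Case: One Query and $O(m)$ Voters

We use the minimax regret bound for adversarial bandits, first obtained by Audibert and Bubeck [2009]. The form below follows from Theorem 1 of Zimmert and Seldin [2021].

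**Lemma 2.** *Suppose that in each of $T$ rounds, a player draws one of $k$ arms $a_j$ from a distribution $p_j$ determined by her past observations, and observes only $\ell_j(a_j)$. The vector $\ell_j\in[0,1]^k$ may be random and depend on the past, but is conditionally independent of $a_j$. There is a strategy such that, for every fixed arm $c$,*

$$\mathbb E\sum_{j=1}^T\big(\ell_j(a_j)-\ell_j(c)\big)\le5\sqrt{kT}.$$

**Algorithm Description.** The subroutine $\mathrm{Spar}(S,T)$ lets this strategy play against itself on the arms $S$, a standard device in dueling bandits (see Dudík *et al.* [2015]). In round $j$, it draws $a_j$ and $a'_j$ independently from $p_j$ and asks the next voter $i_j$ to compare them. The value $\ell_j(c)$ is $1$ if $a'_j\succ_{i_j}c$, is $1/2$ if $a'_j=c$, and is $0$ otherwise. The output is $a'_J$ for a uniformly random round $J$. Here and below, a voter counts as used even if her two candidates coincide.

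Spar finds a good candidate only with constant probability. Algorithm 1 insures against failure by recursing on half of the candidates.

**Algorithm 1** Select$(S)$
```
1: if |S| = 1 then return the member of S
2: a ← Spar(S, 2500|S|)
3: S' ← the survivors of one knockout round on S
4: z ← Select(S')
5: return whichever of a and z the next voter prefers
```

**Distortion Analysis.** By symmetry, $\mathbb E[\ell_j(a_j)]=1/2$. So Lemma 2 shows that the output $a$ of $\mathrm{Spar}(S,T)$ and the voter $i=i_J$ satisfy

$$\Pr[a\succ_i c]+\tfrac12\Pr[a=c]\ge\tfrac12-5\sqrt{|S|/T}\qquad\text{for all }c\in S. \tag{3}$$

**Lemma 3.** *Select$(S)$ asks one query to each of $O(|S|)$ voters. If at least $n/2$ voters are unused when it ends, it has loss $32$, conditionally on any earlier history.*

*Proof.* Each recursive call reduces $|S|$ to at most $2|S|/3$, which gives the number of voters. We bound the loss by induction on $|S|$.

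Apply (3) to a minimizer $c$ of $x$ in $S$. With probability at least $0.4$, we have $a=c$ or $a\succ_ic$. By (2), $\Pr[\rho_i>20\rho]\le0.1$. Hence, by (1), $x(a)\le x(S)+20\rho$ with probability at least $0.3$.

Conditionally on everything up to the end of line 2, we have $\mathbb E[x(S')]\le x(S)+2\rho$. By induction, $\mathbb E[x(z)]\le x(S)+34\rho$ under the same conditioning. The value of the output exceeds $\min\{x(a),x(z)\}$ by at most $2\rho$ in expectation. The loss is therefore at most $0.3\cdot20+0.7\cdot34+2<32$. □

#### General Case

**Algorithm Description.** Let $\kappa\ge1$ be a constant such that Select$(S)$ uses at most $\kappa|S|/2$ voters. Algorithm 2 eliminates one candidate per comparison until it can afford Select.

**Algorithm 2** $t$-Query Selection
```
1: Q ← a queue containing C
2: while |Q| > 1 and fewer than κ|Q| voters are unused do
3:     remove the first min{t+1, |Q|} candidates from Q
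4:     append the next voter's favorite among them to Q
5: return Select(Q), run on the unused voters
```

*Proof of Theorem 2.* Line 4 takes at most $t$ queries. The loop has at most $\lceil(m-1)/t\rceil\le n$ steps, so it never runs out of voters. If a step begins with queue length $q\ge2$ and $n'$ unused voters, then $n't=q-1+s$. The loop condition $\kappa q>n'$ then gives

$$q>\frac{s+1}{\kappa t}. \tag{4}$$

Give $b$ a token. Whenever the token holder takes part in a step, pass the token to the winner of that step. Suppose this happens in $h$ steps. The position of the token in the queue does not depend on the answers, so these steps are fixed in advance, and each has a uniformly distributed voter. By (1), the final queue satisfies $\mathbb E[x(Q)]\le h\rho$.

After one of these steps, the token is last in a queue of some length $q$. It takes part again $\lceil q/(t+1)\rceil$ steps later. Unless only one candidate is then left, the new length is

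$$q-t\left\lceil \frac q{t+1}\right\rceil\le \frac q{t+1}.$$

If $h\ge2$, applying (4) to the last of the $h$ steps gives $m/(t+1)^{h-2}>(s+1)/(\kappa t)$. Thus $h=O\big(1+\log^+_{t+1}\frac m{s+1}\big)$.

If $|Q|>1$ at line 5, apply Lemma 3 with the unused voters as the electorate. They form a uniformly random subset of fixed size, so their average tolerance has expectation $\rho$. The total loss is at most $h+32$. □

### 3.3 The Optimal Constant for One Query

A linear number of voters achieves essentially all that one query per voter allows.

**Theorem 3.** *For every $n$, every $1$-query algorithm has distortion at least $3-4/m$. For every $\varepsilon>0$, there is a constant $\kappa_\varepsilon$ such that some $1$-query algorithm has distortion at most $3+\varepsilon$ whenever $n\ge\kappa_\varepsilon m$.*

*Proof of the lower bound.* We adapt the instance that Goel *et al.* [2017] use for tournament rules. Take $P_b$ from Theorem 1, with $b$ uniform and each voter hostile with probability $1/2$. Every answer is now an independent fair coin, so the output equals $b$ with probability $1/m$.

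If there are $H$ hostile voters, then $b$ costs $H$ and every other candidate costs $2n-H$. The expected cost of the output is therefore at least $3n/2-2n/m$, while $\mathbb E[\mathrm{opt}]\le n/2$. □

The upper bound is proved in Appendix A.

## 4 Algorithms with Adaptivity Constraints

### 4.1 Fully Nonadaptive Algorithms

**Theorem 4.** *A fully nonadaptive $t$-query algorithm with finite distortion needs $n\ge\binom m2/t$ voters. Conversely, $O(\lceil m^2/t\rceil)$ voters suffice for distortion $O(1)$. For $t=1$, every $n\ge\binom m2$ suffices.*

**Algorithm Description.** First let $t=1$. Assign the $\binom m2$ pairs to distinct random voters. Their answers form a tournament, and it remains to choose a winner.

We cannot simulate Select on this tournament, because Select needs fresh answers on repeated pairs. Algorithm 3 instead runs a knockout in which eliminated candidates serve as a panel for scoring the others. The highest scorers are excused from the early matches. Addanki *et al.* [2021] similarly score against a discarded sample to handle persistent errors.

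All results below are read from the tournament, and $k_0$ is a sufficiently large absolute constant.

**Algorithm 3** Aggregating One Vote per Pair
```
1: S ← C;  Z ← ∅
2: while k := |S| exceeds k₀ do
3:     P ← a uniformly random subset of S of size ⌈√k⌉ + 1
4:     run a knockout on P, and let Q be P without its winner
5:     S' ← the ⌊k/4⌋ members of S \ P with the most wins against Q
6:     Z ← {the winner of a knockout on Z ∪ (S \ (S' ∪ Q))}
7:     S ← S'
8: return the winner of a knockout on S ∪ Z
```

**Distortion Analysis.** The best candidate can be pushed out of the pool $S$. With high probability, however, this happens only when a third of the next pool is nearly as good. One iteration later, the entire pool is nearly as good, so errors do not accumulate. Appendix B makes this precise and proves the following.

**Lemma 4.** *For every $n\ge\binom m2$, Algorithm 3 has loss $O(1)$.*

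To use larger $t$, we treat blocks of candidates as single candidates.

**Lemma 5.** *Partition $C$ into $k$ nonempty blocks, and suppose that a voter can be asked for her favorite in any one block or any union of two blocks. If $n\ge\binom k2+k$, then loss $O(1)$ is achievable with at most one such request per voter, all fixed in advance.*

*Proof.* Let each voter rank the blocks by her favorite member of each. Suppose she prefers $B$ to $B'$. Then her favorite in $B$ beats the minimizer of $x$ in $B'$, so $x(B)\le x(B')+\rho_i$. Thus the blocks satisfy (1). By Lemma 4, the first $\binom k2$ voters select a block $B$ with $\mathbb E[x(B)]\le x(C)+O(\rho)$.

Assign one further voter to each block, and return the favorite in $B$ of the voter assigned to $B$. Given the first stage, she is uniform among the remaining voters, so her overall expected tolerance is $\rho$. This adds at most $1$ to the loss. □

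*Proof of Theorem 4.* Suppose some pair is never queried. If every voter ranks that pair in the top two positions, neither member loses a query, contradicting Lemma 1. So $nt\ge\binom m2$.

The upper bound for $t=1$ is Lemma 4. For general $t$, apply Lemma 5 with $\lceil m/g\rceil$ blocks of size at most $g=\max\{1,\lfloor\sqrt{t/2}\rfloor\}$. Comparing all pairs in a union of two blocks takes at most $\binom{2g}2\le t$ queries. □

### 4.2 Inter-Agent Nonadaptive Algorithms

**Theorem 5.** *An inter-agent nonadaptive $t$-query algorithm with finite distortion needs $n\ge\binom m2/t^2$ voters. Conversely, $O(\lceil m^2/t^2\rceil)$ voters suffice for distortion $O(1)$.*

*Proof.* For the upper bound, apply Lemma 5 with $\lceil m/g\rceil$ blocks of size at most $g=\lceil t/2\rceil$. A voter's favorite in two blocks can be found with at most $2g-1\le t$ adaptive queries.

The lower bound uses the counting argument in Theorem 5 of Ebadian *et al.* [2024]. Fix a deterministic algorithm in the support. Say that a voter *separates* a pair if, whatever her ranking, some member of the pair loses one of her queries. By Lemma 1, every pair is separated by some voter.

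Fix a voter and any one ranking for her. At most $t$ candidates lose on this ranking, and every pair that she separates contains one of them. For each such candidate $c$, consider a ranking with $c$ first. Every candidate that forms a separated pair with $c$ must lose on that ranking, so there are at most $t$ of them. Hence each voter separates at most $t^2$ pairs. □

### 4.3 Intra-Agent Nonadaptive Algorithms

Here the threshold has an extra term, familiar from parallel maximum finding [Valiant, 1975]. Let

$$\Lambda=\Lambda(m,t)=\log_2\frac{\log_2(4t)}{\log_2(4t/\min\{m,t\})}.$$

**Theorem 6.** *An intra-agent nonadaptive $t$-query algorithm with finite distortion needs $n\ge\max\{(m-1)/t,\Lambda\}$ voters. Conversely, $O(\lceil m/t\rceil+\Lambda)$ voters suffice for distortion $O(1)$.*

**Algorithm Description.** Valiant's algorithm compares candidates in groups of rapidly growing size, and each of its rounds may add a constant to the loss. We turn it into a league with promotion and relegation, so that mistakes can be undone, as in the random walks of Feige *et al.* [1994]. Following Ajtai *et al.* [2016] and Gopi *et al.* [2020], we also set aside random samples, in case the best candidate has many close rivals.

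If $t$ is below a sufficiently large constant, we simply run Select. Otherwise, define

$$\tau=\lfloor\log_2t\rfloor,\qquad e_0=\max\{6,\tau-\lceil\log_2m\rceil\},\qquad e_l=\min\{\tau,\lfloor3e_{l-1}/2\rfloor\},\qquad h_l=2^{\tau-e_l}.$$

Let $R\ge1$ be the first index with $e_R=\tau$. The league has levels $1,\dots,R$. Level $l$ has $2h_{l-1}$ seats, divided equally among $h_l$ tables. In particular, level $R$ has one table.

In a *league round*, the candidates at each level take uniformly random seats at that level. One voter compares all pairs that share a table. Her favorite at each nonempty table moves up one level, and everyone else moves down one level. Moves above level $R$ or below level $1$ are omitted.

**Algorithm 4** One Batch per Voter
```
1: split C into at most h₀ groups, each of size at most ⌈m/h₀⌉
2: run Select on all groups in parallel, giving the j-th query of
   every run to the j-th voter; let F be the set of outputs
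3: place F at level 1;  L ← ∅
4: repeat 4R times:
5:     play a league round, and add to L the favorite (if any)
       at the first table of each level
6: restart with F at level 1 and play R league rounds, discarding all
   non-favorites; add the sole survivor z to L
7: return the next voter's favorite in L, found by comparing all pairs
```

*Proof of Theorem 6.*

*Lower bound.* Lemma 1 gives $nt\ge m-1$. For the other bound, we use Valiant's adversary against a deterministic algorithm in the support. Maintain a set of $u$ unbeaten candidates, starting with $u=\min\{m,t\}$.

A batch is a graph with at most $t$ edges. By Turán's theorem, the maintained set has an independent subset of size at least $u^2/(u+2t)\ge u^2/(4t)$. Let the voter rank this subset on top, so that it stays unbeaten. Thus $4t/u$ is at most squared by each voter. Lemma 1 requires $u\le1$ at the end, which gives $n\ge\Lambda$.

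*Feasibility.* Level $1$ holds at most $h_0$ candidates. We claim that each level $l\ge2$ holds at most $h_{l-1}+\dots+h_R<2h_{l-1}$. This follows by induction on the rounds. At most $h_{l-1}$ candidates arrive from below, and the rest come from level $l+1$, or consist of the single favorite when $l=R$.

The number of pairs compared at level $l$ is at most $2h_{l-1}^2/h_l\le2^{\tau+1-e_{l-1}/2}$. Since $e_0\ge6$ and $e_l\ge e_{l-1}+3$ for $l<R$, these numbers sum to at most $t$. Line 2 asks each voter at most $h_0\le t$ queries. Line 7 asks at most $\binom{4R^2+1}2$ queries, which is at most $t$ because $R=O(\log\log t)$ and $t$ is large.

We have $R=O(1+\log(\tau/e_0))$ and $\log_2(4t/\min\{m,t\})\le e_0+4$, so $R=O(1+\Lambda)$. Also, $\lceil m/h_0\rceil=O(\lceil m/t\rceil)$. The algorithm therefore uses $O(\lceil m/t\rceil+\Lambda)$ voters. We require $n$ to be at least twice the number used, so that (2) applies.

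*Loss.* Lemma 3, applied to the group containing $b$, gives $\mathbb E[x(F)]\le32\rho$. Condition on the history through line 2, and let $f$ minimize $x$ in $F$. Call a candidate *good* if its value is at most $x(f)+16\rho$, and a voter *erratic* if her tolerance exceeds $16\rho$.

A round in line 5 is a *hit* if its voter is not erratic and the first table at $f$'s level seats a good candidate. By (1), a hit adds to $L$ a candidate of value at most $x(f)+32\rho$. A round is a *defeat* if $f$ is not the favorite at its table. By (1), a defeat requires an erratic voter or another good candidate at $f$'s table.

Suppose $f$'s level has $M$ seats, tables of size $g$, and $G$ good candidates. With negative factors replaced by zero, we have

$$\prod_{j=1}^{g-1}\Big(1-\frac{G-1}{M-j}\Big)\ \ge\ \prod_{j=0}^{g-1}\Big(1-\frac G{M-j}\Big).$$

The left side is the probability that no other good candidate sits with $f$. The right side is the probability that no good candidate sits at the first table. The seating is independent of the voter, who is erratic with probability at most $1/8$. So, conditionally on the past,

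$$\Pr[\text{defeat}]\le\Pr[\text{hit}]+1/8.$$

Let $\Phi$ equal $2^{\#\text{defeats}}$ as long as there has been no hit, and $0$ afterwards. Each round multiplies $\Phi$ by at most $1-\mathbf 1_{\rm hit}+\mathbf 1_{\rm defeat}$, whose conditional expectation is at most $9/8$. After $4R$ rounds, $\mathbb E[\Phi]\le(9/8)^{4R}$.

Say that the league *fails* if $x(L)>x(f)+32\rho$ after these rounds. In that case there was no hit, and $f$ was never the favorite at level $R$. Every round other than a defeat then moved $f$ up, so there were at least $3R/2$ defeats. By Markov's inequality, the league fails with probability at most

$$(9/8)^{4R}\,2^{-3R/2}<0.6^R.$$

Conditionally on the history before line 6, (1) and (2) give $\mathbb E[x(z)]\le x(f)+2R\rho$. Line 7 adds at most $2\rho$ in expectation. The total loss is at most $32+32+2R\cdot0.6^R+2<68$. □

## 5 Discussion

With randomization, a limit on the number of queries or on their adaptivity need not force large distortion. It determines how many voters must be recruited, and up to a constant factor this is the number needed for any finite guarantee.

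Our guarantees hold in expectation, and the constants are large, especially in Lemma 4. Three questions remain. First, for $t=1$, how quickly does the optimal distortion approach $3$ as $n/m$ grows? Our proof gives $\kappa_\varepsilon=O(\varepsilon^{-12})$, which we have not optimized. Second, is distortion $3+\varepsilon$ achievable with $O_\varepsilon(N(m,t))$ voters in every row of Table 1, for every $t$? Third, what does the transition look like within a constant factor of the threshold in the two partially adaptive regimes?

## Appendix

### A Proof of Theorem 3 (Upper Bound)

Write $\bar c(a)=\mathrm{cost}(a)/n$, so that $\bar c(b)=\rho/2$. Let $w(c,c')$ be the fraction of voters who prefer $c$ to $c'$, with $w(c,c)=1/2$. Extend $w$ bilinearly to distributions over candidates. Then $w(p,q)+w(q,p)=1$, and transitivity of the rankings gives $w(p,q)\le w(p,p')+w(p',q)$.

Charikar *et al.* [2024] prove that maximal lotteries have distortion 3. Cai *et al.* [2026] extend this to approximate maximal lotteries supported within an exact one. We have no control over the support, so we adapt the argument to truncated costs.

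**Lemma 6.** *Suppose $w(c,p)\le1/2+\delta$ for all $c\in C$, where $0<\delta\le1$. Then, for all $M\ge0$,*

$$\mathbb E_{a\sim p}\big[\min\{\bar c(a),M\}\big]\le\tfrac32\rho+3\sqrt\delta\,(M+\rho).$$

*Proof.* Let $y_i(a)=\max\{0,d(i,a)-d(i,b)\}$, so that $x(a)-\rho_i\le y_i(a)\le x(a)$. For $i$ uniform in $V$, we have

$$\min\{\bar c(a),M\}\le\rho/2+\mathbb E_i\big[\min\{y_i(a),M+\rho\}\big]. \tag{5}$$

Indeed, if $x(a)\le M+\rho$, nothing on the right is truncated. Otherwise, the expectation is at least $\mathbb E_i[M+\rho-\rho_i]=M$.

For $\theta\ge0$, let $\ell(\theta)=\Pr_{a\sim p,\,i}[y_i(a)>\theta]$ and $r(\theta)=\Pr_i[\rho_i>\theta]$. We show that $\ell(\theta)\le r(\theta)+3\sqrt\delta$. Since $\int_0^\infty r=\rho$, integrating over $[0,M+\rho]$ and using (5) then proves the lemma.

Fix $\theta$. Let $I=\{c:x(c)\le\theta\}$, $J=C\setminus I$, and $\beta=p(J)$. Let $p_I$ and $p_J$ be the conditional distributions. If $y_i(a)>\theta$, then $a\in J$ and $i$ prefers every member of $I$ to $a$. In particular, $\ell\le\beta$, so we may assume $\beta>\sqrt\delta$.

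Put $u=w(b,p_J)$. By (1), $r\ge1-u$. If $\beta=1$, then $\ell\le u\le1/2+\delta$, and so $\ell\le r+2\delta$.

Otherwise, put $v=w(p_I,p_J)$. From $w(p_I,p)=(1-\beta)/2+\beta v\le1/2+\delta$, we obtain

$$\ell\le\beta v\le\beta/2+\delta\qquad\text{and}\qquad v\le1/2+\sqrt\delta.$$

Since $w(b,p_I)\ge u-v$, we also have $1/2+\delta\ge w(b,p)\ge u-(1-\beta)v$. Therefore $r\ge1-u\ge\beta/2-\delta-\sqrt\delta$, and so $\ell\le r+3\sqrt\delta$. □

**Algorithm Description.** Fix an integer $g\ge1$ and let $\delta=g^{-4}$. Compute $z=\mathrm{Select}(C)$, and then $a=\mathrm{Spar}(C,100m/\delta^2)$. Ask $g$ further voters to compare $a$ and $z$. Return $z$ if all of them prefer it, and return $a$ otherwise. An electorate of size $O(mg^{12})$ ensures that at most $\delta n/2$ voters are used.

**Distortion Analysis.** Conditionally on the past, each voter is within total variation distance $\delta/2$ of uniform. So (3) shows that, conditionally on $z$, the distribution $p$ of $a$ satisfies the hypothesis of Lemma 6.

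Now condition on the history before the last stage, and suppose $a\ne z$. Let $u=w(a,z)$ and $\Delta=d(a,z)$. A voter who prefers one of the two candidates is at distance at least $\Delta/2$ from the other. This and the triangle inequality give

$$u\Delta\le2\bar c(z),\qquad(1-u)\Delta\le2\bar c(a),\qquad-\Delta\le\bar c(z)-\bar c(a)\le u\Delta.$$

The algorithm returns $a$ with probability at most $2gu$. So the expected value of $\bar c$ at the output is at most

$$\bar c(z)+2gu\Delta\le(1+4g)\,\bar c(z).$$

It returns $z$ with probability at most $\big(\frac{1-u}{1-\delta/2}\big)^g\le2(1-u)^g$. Since $gu(1-u)^{g-1}\le1$, the same expectation is also at most

$$\bar c(a)+2(1-u)^gu\Delta\le(1+4/g)\,\bar c(a).$$

Both bounds are trivial when $a=z$. Apply Lemma 6 conditionally on $z$, with $M=(1+4g)\bar c(z)$. Lemma 3 gives $\mathbb E[\bar c(z)]\le33\rho$, so the overall expectation is at most

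$$\Big(1+\frac4g\Big)\Big(\frac32\rho+\frac3{g^2}\big(33(1+4g)+1\big)\rho\Big)=\big(3+O(1/g)\big)\frac{\mathrm{opt}}n.$$

Taking $g=\Theta(1/\varepsilon)$ completes the proof. □

### B Proof of Lemma 4

Shift the values so that $x(C)=0$, and let $b$ be a minimizer. For a pair $e$, let $\rho_e$ be the tolerance of its voter. If $m\le k_0$, the output has value at most $\sum_e\rho_e$, whose expectation is $O(\rho)$. So assume $m>k_0$.

**Fresh matches.** Reveal the voter assigned to a pair only when the algorithm reads that pair. It reads $O(m^{3/2})$ pairs, which is at most $n/2$ for large $k_0$. Conditionally on the history, the unread pairs are assigned uniformly and injectively to the unrevealed voters. Hence (2) applies to every unread pair.

Call a candidate *alive* if it has not lost a knockout match. At the start of an iteration, the alive candidates are $S\cup Z$. Every pair that has been read is either a knockout match or contains a member of some panel $Q$. In both cases, it contains a candidate who is no longer alive. So pairs of alive candidates are always unread.

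It follows that each knockout round increases the minimum value of an alive candidate by at most $2\rho$ in conditional expectation.

**Regular iterations.** Let $\eta=10^{-3}$ and $K=4\rho/\eta$. Call a voter *erratic* if $\rho_i>K$. At most $\eta n/4$ voters are erratic.

Consider an iteration with pool $S$ of size $k$. Let $W(c)$ be the number of members of $S$ that $c$ beats in the full tournament. The iteration is *regular* if the following hold:

- (a) Every $c\in S$ belongs to at most $\eta k$ pairs within $S$ whose voter is erratic.
- (b) For every $c\in S\setminus P$, the fraction of $Q$ that $c$ beats is within $\eta$ of $W(c)/k$.
- (c) $b\notin P$.

**Lemma 7.** *Let $G_r=\{c\in S:x(c)\le r\}$. In a regular iteration:*

1. *If some $f\in S'$ has $x(f)>r+2K$, then $|G_r\setminus S'|\le10\eta k$.*
2. *If $b\in S\setminus S'$, then at least a third of $S'$ has value at most $3K$.*
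3. *If at least a third of $S$ has value at most $3K$, then all of $S'$ has value at most $5K$.*

*Proof.* By (b) and the choice of $S'$,

$$W(c)\le W(f)+2\eta k\qquad\text{for all }f\in S'\text{ and }c\in S\setminus(S'\cup P). \tag{6}$$

For the first claim, let $H=S\setminus G_{r+K}$. By (1), only an erratic voter can prefer $f$ to a candidate in $S\setminus H$. So $W(f)\le|H|+\eta k$. Similarly, every $c\in G_r$ beats at least $|H|-\eta k$ members of $H$.

By (6), each $c\in G_r\setminus(S'\cup P)$ therefore has at most $4\eta k$ wins within $G_r$. A tournament on $u$ vertices has a vertex with at least $(u-1)/2$ wins, so there are at most $8\eta k+1$ such candidates. Adding $|P|\le\sqrt k+2$ gives at most $10\eta k$, since $k>k_0$.

For the second claim, some $f\in S'$ loses to at least $(|S'|-1)/2$ members of $S'$, and so $W(f)\le7k/8$. On the other hand, $W(b)\ge k-|G_K|-\eta k$. By (c) and (6), $|G_K|\ge k/8-3\eta k$. Apply the first claim with $r=K$. Either all of $S'$ has value at most $3K$, or

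$$|G_K\cap S'|\ge k/8-13\eta k\ge k/12\ge|S'|/3.$$

For the third claim, suppose some member of $S'$ has value above $5K$. The first claim with $r=3K$ gives $|S'|\ge k/3-10\eta k>k/4$, a contradiction. □

The pools are nested. So Lemma 7 implies that, as long as all iterations have been regular, the current pool satisfies $x(S)\le5K$.

**Irregular iterations.** Let $a$ be the output, let $S_j$ be the pool at the start of iteration $j$, and let $Y_j=\max\{0,x(a)-x(S_j)\}$. Define $Y_{\rm end}$ in the same way for the pool at line 8. Considering the first irregular iteration, if there is one, gives

$$x(a)\le5K+Y_{\rm end}+\sum_jY_j\,\mathbf 1[\text{iteration }j\text{ is irregular}]. \tag{7}$$

The last knockout has $O(1)$ rounds, so $\mathbb E[Y_{\rm end}]=O(\rho)$. Now fix an iteration $j$ with pool size $k$, and condition on the history before it.

Condition (c) fails with probability $O(k^{-1/2})$, and this is decided before any further pair is read. Only $O(\log^2k)$ knockout rounds remain. Hence

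$$\mathbb E\big[Y_j\,\mathbf 1[\text{(c) fails}]\big]=O(\rho\,k^{-1/2}\log^2k).$$

For (a) and (b), follow the chain of knockout defeats from the minimizer of $S_j$ to the output. By (1), $Y_j\le\sum_e\rho_e$, where $e$ ranges over the at most $k^2$ pairs of currently alive candidates. Fix such a pair $e$, and also condition on its voter.

We use the inequality of Hoeffding [1963]. The mean of $q$ values in $[0,1]$, sampled without replacement, differs from the population mean by more than $\gamma$ with probability at most $2\exp(-2\gamma^2q)$.

- At least $n/2-1\ge n/3$ voters remain unrevealed, so at most a $3\eta/4$ fraction of them are erratic. The pair $e$ adds at most one to any count in (a). By a union bound over $S_j$, condition (a) fails with probability at most $2k\exp(-\Omega(k))$.
- Given the entire tournament, $P$ is still a uniform subset of $S_j$. Except with probability $2k\exp(-\eta^2\sqrt k/2)$, every $c\in S_j$ beats a fraction of $P$ that is within $\eta/2$ of $W(c)/k$. Removing one member of $P$ changes this fraction by at most $1/|Q|\le\eta/2$, so (b) then holds.

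These bounds hold whichever voter is assigned to $e$, and $\mathbb E[\rho_e]\le2\rho$. Summing over $e$ gives

$$\mathbb E\big[Y_j\,\mathbf 1[\text{(a) or (b) fails}]\big]=O\big(\rho\,k^3\exp(-\Omega(\sqrt k))\big).$$

The pool size falls by a factor of at least four in each iteration, so both contributions sum to $O(\rho)$ over all iterations. Since $K=O(\rho)$, inequality (7) yields $\mathbb E[x(a)]=O(\rho)$. □
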